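# A Lebesgue Criterion for the Discrete Approximation of Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretizing a Kantorovich problem with pointed partitions produces a nonlinear Riemann sum, which converges when the cost is continuous. We ask which discontinuous costs are "Riemann integrable" in this sense. For any bounded cost and non-atomic marginals on compact metric spaces, we determine all limits of the discrete values. We then isolate the discontinuities that obstruct convergence and obtain a criterion that extends Lebesgue's. Riemann integrability of the cost is neither necessary nor sufficient. For semicontinuous translation invariant costs and for semialgebraic costs, with absolutely continuous marginals, the obstruction is purely topological.

**Keywords:** optimal transport, discrete approximation, discontinuous costs, stability, Riemann integrability.

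## 1. Introduction

Frungillo [9] discretizes an optimal transport (OT) problem $(X,Y,\mu,\nu,c)$ by cutting $X$ and $Y$ into small cells and moving the mass of each cell to an arbitrary point of it. For continuous $c$ he proves the convergence of values, plans and, under a uniqueness hypothesis, maps. All three fail for the lower semicontinuous cost $\mathbf 1_{\{x\ne y\}}$. He also observes that his condition for the convergence of sampled maps resembles Lebesgue's criterion for Riemann integrability.

We ask for the Lebesgue criterion of the *cost*: **for which $c$ does the scheme converge, whatever cells and points are chosen?** If $c(x,y)=a(x)$, the discrete value is a Riemann sum of $a$ and the answer is classical. In general two new effects appear. Optimal plans may live on sets of product measure zero, and the cost is always sampled on a Cartesian product.

### Setting

Throughout, $X,Y$ are compact metric spaces, $X\times Y$ has the maximum metric, $\mu\in\mathcal P(X)$ and $\nu\in\mathcal P(Y)$ are **non-atomic**, and $c:X\times Y\to\mathbb R$ is **bounded**. We do not assume that $c$ is measurable. The set of transport plans is $\mathcal A(\mu,\nu)$, and for bounded Borel $w$ we put
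$$\mathrm K(w)=\mathrm K(w;\mu,\nu)=\inf_{\pi\in\mathcal A(\mu,\nu)}\int w\,d\pi .$$
For finitely supported marginals this makes sense for every $w$.

Let $\underline c\le c\le\overline c$ be the lower and upper semicontinuous envelopes of $c$, so that $D(c)=\{\underline c<\overline c\}$ is its discontinuity set. Let $\mathcal O\ne\emptyset$ be the set of optimal plans for $\underline c$. We use the hypotheses of [9] for this cost:

- **(KU)** $\mathcal O=\{\pi_*\}$.
- **(SU)** $\mathcal O=\{\pi_*\}$, and $\pi_*$ is induced by a map $T_*$.

A set is *marginally null* if it lies in $(N\times Y)\cup(X\times M)$ with $\mu[N]=\nu[M]=0$. We write $(\varphi\oplus\psi)(x,y)=\varphi(x)+\psi(y)$.

### Discretization Scheme

An *$h$-partition* of $X$ is a finite Borel partition $(E_i)$ into sets of diameter at most $h$, with points $x_i\in E_i$. It defines the *$h$-approximation* $\mu_h=\sum_i\mu_i\delta_{x_i}$, where $\mu_i=\mu[E_i]$. On $Y$ we write $F_j,y_j,\nu_j,\nu_h$.

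An *$h$-plan* is an element $\pi_h=(\pi_{ij})$ of $\mathcal A(\mu_h,\nu_h)$. Its cost is $\mathrm I[\pi_h]=\sum\pi_{ij}c(x_i,y_j)$, and it is *$\varepsilon$-optimal* if $\mathrm I[\pi_h]\le \mathrm K(c;\mu_h,\nu_h)+\varepsilon$. An *approximating sequence* $(\pi_k)$ consists of $\varepsilon_k$-optimal $h_k$-plans with $h_k,\varepsilon_k\to0$. We call the problem **convergent** if $\mathrm I[\pi_k]$ converges for every approximating sequence. Interlacing shows that the limit is then always the same.

A *projection map* $T_k$ of $\pi_k$ is constant on each $E_i$. When $\mu_i>0$, its value minimizes $y\mapsto\sum_j\frac{\pi_{ij}}{\mu_i}d_Y(y,y_j)$ up to an error $qh_k$, with $q$ fixed. If $Y$ is a convex subset of a normed space, the barycenter is also allowed. Maps are compared in the $L^p(\mu)$ distance $d_p$.

### Grids

A *grid* is a pair of finite families $(x_i)\subset X$ and $(y_j)\subset Y$. Its *nodes* are all the pairs $(x_i,y_j)$. A *$\delta$-shift* of it is a grid $(x_i'),(y_j')$ with $d_X(x_i,x_i')<\delta$ and $d_Y(y_j,y'_j)<\delta$.

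**Definition 1.1.** A pair $(\varphi,\psi)$ of bounded Borel functions is *grid-admissible* for $c$ if, for every $\delta>0$, every grid has a $\delta$-shift such that
$$\varphi(x_i)+\psi(y_j)\le c(x'_i,y'_j)+\delta\quad\text{for all }i,j.$$
We let $\mathrm K^+(c)$ be the supremum of $\int\varphi\,d\mu+\int\psi\,d\nu$ over these pairs.

Grids with one node give $\varphi\oplus\psi\le\overline c$, so $\mathrm K^+(c)\le\mathrm K(\overline c)$.

**Definition 1.2.** A Borel rectangle $P\times Q$ *adheres* to $S\subset X\times Y$ if, for every $\delta>0$, every grid in $P\times Q$ has a $\delta$-shift with all nodes in $S$. A *jump set* of $c$ is a set
$$(P\times Q)\cap\{\underline c<t\},\qquad\text{where $P\times Q$ adheres to }\{c>t\}.$$
The *effective discontinuity set* $J(c)$ is a countable union of jump sets that contains every jump set up to a marginally null set.

Such a union exists by Lemma 3.1. It is unique up to marginally null sets, and $J(c)\subset D(c)$.

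### Main Results

The first theorem identifies the lower and upper Darboux integrals of the scheme.

**Theorem A.** *The limits of $\mathrm I[\pi_k]$ along approximating sequences fill exactly the interval*
$$[\,\mathrm K(\underline c),\ \mathrm K^+(c)\,],$$
*and each is reached with $\varepsilon_k=0$. For Borel $c$, this is also the set of limits of $\mathrm K(c;\mu_k,\nu_k)$ along all sequences $\mu_k\rightharpoonup\mu$, $\nu_k\rightharpoonup\nu$.*

*If the interval is a point, then for $1\le p<\infty$ every approximating sequence satisfies $W_p(\pi_k,\mathcal O)\to0$, and under* (SU) *also $d_p(T_k,T_*)\to0$.*

Thus a Borel problem is convergent exactly when its optimal value is weakly continuous in the marginals at $(\mu,\nu)$. The limit is then the true value $\mathrm K(c)$. The next two statements are the criterion.

**Theorem B.** *If $\pi[J(c)]=0$ for some $\pi\in\mathcal O$, the problem is convergent. Under* (KU)*, it is convergent if and only if $\pi_*[J(c)]=0$.*

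**Corollary B.** *The following are equivalent:*

1. *$J(c)$ is marginally null.*
2. *$(X,Y,\mu',\nu',c)$ is convergent for all $\mu'\ll\mu$ and $\nu'\ll\nu$.*
3. *$(X,Y,\mu,\nu,c+g)$ is convergent for all continuous $g$.*

*If $\mathrm K(\overline c-\underline c)=0$, they are also equivalent to:*

4. *For all continuous $g$, every weak limit of optimal $h_k$-plans for $c+g$, with $h_k\to0$, is optimal for $\underline c+g$.*

For $c(x,y)=a(x)$, the rectangles $\{\overline a>t\}\times Y$ give $J(c)=D(a)\times Y$, and we recover Lebesgue's theorem. For the usual transport costs the answer looks quite different. Let $c^\circ$ be the lower semicontinuous envelope of $\overline c$.

**Theorem C.** *Let $X,Y$ be Euclidean cubes and let $\mu,\nu$ be absolutely continuous. Assume that either*

*(a) $c(x,y)=f(x-y)$, where $f:\mathbb R^d\to\mathbb R$ is bounded and has a dense set of continuity points, or*

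*(b) $c$ is a uniform limit of semialgebraic functions.*

*Then*
$$\mathrm K^+(c)=\mathrm K(c^\circ),\qquad J(c)=\{\underline c<c^\circ\},\qquad \mathrm K(\overline c-\underline c)=0 .$$
*In case (a), the problem is convergent for all cubes and all absolutely continuous marginals if and only if $\underline f=f^\circ$.*

Case (a) covers all bounded semicontinuous $f$. Case (b) covers costs that are uniformly continuous on each piece of a finite semialgebraic partition.

The condition $\underline f=f^\circ$ says that $f(z)$ is never below the lower limit of $f$ along continuity points tending to $z$. So in these classes the only obstruction is a thin dip, as in Frungillo's example. The measure of the discontinuity set plays no role.

### Related Work and Our Contribution

The stability theorems in [15, Theorem 5.20] and [12] assume a continuous cost, as do the error bounds in [2, 9, 11]. Standard semicontinuity arguments give convergence whenever $\mathrm K(\underline c)=\mathrm K(\overline c)$, for instance when some $\pi\in\mathcal O$ does not charge $D(c)$. Example 2.4 shows that this is not necessary, and that $\mathrm K^+$ is in general not the optimal value of any envelope of $c$. We know of no earlier necessary and sufficient condition.

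We use Kellerer's duality theory [10]. Marginally null sets go back to Arveson [1], and countable unions of rectangles modulo such sets are studied in [8]; see also [14]. The closest construction to $J(c)$ is the rectification of Beiglböck and Pratelli [4], an essential supremum of functions $\varphi\oplus\psi\le c$ introduced to repair duality gaps. Lemma 3.1 and the semicontinuity in Lemma 3.3 follow these ideas. In those works the marginals are fixed. Grids are what we add in order to let them vary.

### Outline

Theorem A is proved in Section 2, Theorem B and its corollary in Section 3, and Theorem C in Section 4. Section 4 ends with examples and a first order error bound for radial costs with jumps. The results we quote are stated in the Appendix. In proofs we rescale so that $0\le c\le1$.

## 2. Limits of the Discrete Values

### 2.1. Two Lemmas

Call $\sigma=\sum_i\sigma_i\delta_{x_i}$ *$h$-close* to $\mu$ if $\mu=\sum_i\mu^i$, where $\mu^i\geq0$ has mass $\sigma_i$ and is concentrated on the closed ball $B_i$ of radius $h$ about $x_i$. Convex combinations preserve this property.

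**Lemma 2.1.** *A finitely supported measure that is $h$-close to $\mu$ is a $2h$-approximation of $\mu$.*

*Proof.* We may take the $x_i$ distinct. The balls $B_i$ generate a finite partition of $X$. Since $\mu$ is non-atomic, each piece $A$ of positive measure splits into Borel sets $A_i$ with $\mu[A_i]=\mu^i[A]$, where $A_i=\emptyset$ if $\mu^i[A]=0$. The sets $E_i=\bigcup_AA_i\subset B_i$ are disjoint and have measures $\sigma_i$.

Reassign the finitely many points $x_i$ so that $x_i\in E_i$. Finally, cut the uncovered null set into finitely many pointed Borel sets of diameter at most $2h$. ∎

**Lemma 2.2.** *Let $0\le c\le 1$, $\mu_k\rightharpoonup\mu$ and $\nu_k\rightharpoonup\nu$. Assume that $c$ is Borel or that all $\mu_k,\nu_k$ are finitely supported. If $\mathrm K(c;\mu_k,\nu_k)\to v$, there is a grid-admissible pair with $0\le\varphi\le1$, $-1\le\psi\le0$ and*
$$\mathrm K(\underline c)\le v\le\int\varphi\,d\mu+\int\psi\,d\nu .$$

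*Proof.* Almost optimal plans have a subsequence converging weakly to a plan in $\mathcal A(\mu,\nu)$. The first inequality follows because $\underline c\le c$ is lower semicontinuous.

By linear programming duality or (A1), there are pairs $\varphi_k\oplus\psi_k\le c$ with $\int\varphi_k\,d\mu_k+\int\psi_k\,d\nu_k\to v$. In the finite case they are defined only on the supports. Add opposite constants so that $\sup\psi_k=0$, which forces $\varphi_k\le1$. Replace the functions by $\max\{\varphi_k,0\}$ and $\max\{\psi_k,-1\}$, and extend them by $0$ and $-1$ where undefined. The integrals do not decrease. Wherever a value was changed or added the sum is at most $0$, so $\varphi_k\oplus\psi_k\le c$ everywhere.

By (A3), along a subsequence there is an upper semicontinuous $\varphi$ such that

- $\limsup\varphi_k(x_k)\le\varphi(x)$ whenever $x_k\to x$;
- for every $x$ there are $x_k\to x$ with $\varphi_k(x_k)\to\varphi(x)$.

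Along a further subsequence we obtain $\psi$ in the same way. The second property, applied to the finitely many points of a grid, shows that $(\varphi,\psi)$ is grid-admissible.

If $u\ge\varphi$ is continuous, the first property and compactness give $\limsup_k\sup_X(\varphi_k-u)\le0$. Hence $\limsup\int\varphi_k\,d\mu_k\le\int u\,d\mu$. Let $u$ decrease to $\varphi$, and do the same for $\psi$. ∎

### 2.2. Proof of Theorem A

*Values.* By Lemma 2.2 all the limits in question lie in the interval. For the converse, fix $h$-partitions $(E_i)$ and $(F_j)$. We construct two pairs of marginals.

Take $\pi\in\mathcal O$. For each $i,j$ choose $z_{ij}$ within distance $h$ of $E_i\times F_j$ such that
$$c(z_{ij})\le\inf_{E_i\times F_j}\underline c+h .$$
The marginals $\mu^0,\nu^0$ of $\sum\pi[E_i\times F_j]\,\delta_{z_{ij}}$ are $2h$-close to $\mu,\nu$, and
$$\mathrm K(c;\mu^0,\nu^0)\le\mathrm K(\underline c)+h .$$

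Next take a grid-admissible pair whose value is at least $\mathrm K^+(c)-h$. Choose $x_i\in E_i$ with $\varphi(x_i)\ge\sup_{E_i}\varphi-h$, choose $y_j$ likewise, and take an $h$-shift as in Definition 1.1. The measures $\mu^1=\sum\mu_i\delta_{x'_i}$ and $\nu^1=\sum\nu_j\delta_{y'_j}$ are $2h$-close to $\mu,\nu$, and
$$\mathrm K(c;\mu^1,\nu^1)\ge\sum\mu_i\varphi(x_i)+\sum\nu_j\psi(y_j)-h\ge\mathrm K^+(c)-4h .$$

The value of the finite transport problem is continuous along the segment from $(\mu^0,\nu^0)$ to $(\mu^1,\nu^1)$. It therefore comes within $4h$ of every point of the interval. By Lemma 2.1 the segment consists of $4h$-approximations. Letting $h\to0$ proves both assertions about values.

*Plans.* Suppose that the interval is a point. Any weak limit point $\pi$ of an approximating sequence lies in $\mathcal A(\mu,\nu)$ and satisfies
$$\int\underline c\,d\pi\le\lim\mathrm I[\pi_k]=\mathrm K(\underline c).$$
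Thus $\pi\in\mathcal O$, and compactness gives $W_p(\pi_k,\mathcal O)\to0$.

*Maps.* Assume (SU) as well. We follow [9, Section 4]. The measures
$$\pi^s_k=\sum_{\pi_{ij}>0}\frac{\pi_{ij}}{\mu_i}\,\mu|_{E_i}\otimes\delta_{y_j}$$
have first marginal $\mu$. They arise from $\pi_k$ by moving mass at most $h_k$, so $\pi_k^s\rightharpoonup\pi_*$. The triangle inequality, as in the Nearness Lemma of [9], gives
$$d_1(T_k,T_*)\le qh_k+2\int d_Y(y,T_*(x))\,d\pi^s_k .$$
By Lusin's theorem, $T_*$ is continuous on a compact set $A$ with $\mu[X\setminus A]\le\varepsilon$. The function $\mathbf 1_A(x)\,d_Y(y,T_*(x))$ is upper semicontinuous and vanishes $\pi_*$-a.e. Hence $\limsup d_1(T_k,T_*)\le2\varepsilon\operatorname{diam}Y$. Let $\varepsilon\to0$ and use $d_p^p\le(\operatorname{diam}Y)^{p-1}d_1$. ∎

### 2.3. Discussion

For indicator costs the upper value takes a form similar to Strassen's formula [13].

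**Proposition 2.3.** *For every $S\subset X\times Y$, allowing empty sides,*
$$\mathrm K^+(\mathbf 1_S)=\sup\{\mu[P]+\nu[Q]-1:\ P\times Q\text{ adheres to }S\}.$$

*Proof.* If $P\times Q$ adheres to $S$, then $(\mathbf 1_P,\mathbf 1_Q-1)$ is grid-admissible. Conversely, Theorem A and Lemma 2.2 give a maximizing pair with $0\le\varphi\le1$ and $-1\le\psi\le0$. Each rectangle $\{\varphi>s\}\times\{\psi>-s\}$ adheres to $S$, because $\varphi\oplus\psi>0$ on it. It remains to note that
$$\int\varphi\,d\mu+\int\psi\,d\nu=\int_0^1\big(\mu[\varphi>s]+\nu[\psi>-s]-1\big)\,ds .\qquad∎$$

**Example 2.4.** Take Lebesgue measure on $X=Y=[0,1]$. Let $R_1,\dots,R_4$ be the closed quarters of the square, and let $G_1,\dots,G_4$ be disjoint countable dense subsets of $[0,1]$. Put
$$S=\bigcup_{l}R_l\cap(G_l\times G_l),\qquad c=\mathbf 1_S .$$
Then $\underline c=0$ and $\overline c=1$. A grid with all nodes in $S$ uses a single $G_l$, so it lies in a single $R_l$. Nonempty adherent rectangles therefore have sides of diameter at most $\frac12$, and $\mathrm K^+(c)=0$. The problem is convergent although $c$ is nowhere continuous.

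On the other hand, each $R_l$ adheres to $S$, so $\mathrm K^+(c)=1$ for marginals carried by the sides of one $R_l$. Suppose a bounded Borel $w$ satisfied $\mathrm K(w)=\mathrm K^+(c)$ for all absolutely continuous marginals. Splitting any plan over the four quarters would give $\mathrm K(w)\ge1$ for Lebesgue marginals, a contradiction.

Finally, $J(c)$ is the whole square, so (KU) cannot be dropped from Theorem B.

## 3. The Criterion

**Lemma 3.1.** *The set $J(c)$ exists.*

*Proof.* A jump set of level $t$ is a countable union of jump sets of rational levels below $t$. For each rational $t$, choose a countable family of rectangles adhering to $\{c>t\}$ that is dense among all such rectangles for the separable pseudometric $\mu[P\triangle P']+\nu[Q\triangle Q']$. Let $J(c)$ be the union of the corresponding jump sets.

Given an adherent $P\times Q$, choose members $P_k\times Q_k$ of the family whose distances to it are summable. By Borel–Cantelli, almost every point of $P$ lies in all but finitely many $P_k$, and the same holds for $Q$. So $\bigcup_k P_k\times Q_k$ covers $P\times Q$ up to a marginally null set. ∎

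A choice of $J(c)$ for $(\mu,\nu)$ also serves for all $\mu'\ll\mu$ and $\nu'\ll\nu$.

### 3.1. Proof of Theorem B: Sufficiency

**Lemma 3.2.** *Let $g$ be continuous and let $(\varphi,\psi)$ be grid-admissible for $c+g$. Then $\varphi\oplus\psi\le\underline c+g$ outside the union of $J(c)$ and a marginally null set.*

*Proof.* Fix countable bases of $X$ and $Y$. Consider rationals $a,b,r$ and basic open sets $A,B$ with $g<r$ on $A\times B$. Put
$$P=A\cap\{\varphi>a\},\qquad Q=B\cap\{\psi>b\}.$$
For a grid in $P\times Q$ and small $\delta$, the shift of Definition 1.1 stays in $A\times B$ and satisfies
$$c(x'_i,y'_j)\ge\varphi(x_i)+\psi(y_j)-\delta-g(x'_i,y'_j)>a+b-r .$$
Thus $(P\times Q)\cap\{\underline c<a+b-r\}$ is a jump set. These countably many sets cover $\{\varphi\oplus\psi>\underline c+g\}$. ∎

Let $\pi\in\mathcal O$ satisfy $\pi[J(c)]=0$. Integrating the inequality of Lemma 3.2 against $\pi$, with $g=0$, gives $\mathrm K^+(c)\le\mathrm K(\underline c)$. The problem is convergent by Theorem A. ∎

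### 3.2. Proof of Theorem B: Necessity

Fix a nonempty jump set $Z=(P\times Q)\cap\{\underline c<t\}$, so that $0<t<1$. Define
$$c_Z=\max\{\underline c,\ t\,\mathbf 1_{P\times Q}\}.$$
Then $c_Z\ge\underline c$, with strict inequality exactly on $Z$.

**Lemma 3.3.**

*(i) For continuous $g$ we have $\mathrm K^+(c+g)\ge\mathrm K(c_Z+g)$.*

*(ii) Given $\pi\in\mathcal A(\mu,\nu)$ and $\varepsilon>0$, there is a continuous $u$ with*
$$\mathrm K(c_Z-u)\ge-\varepsilon,\qquad\int(c_Z-u)\,d\pi\le2\varepsilon .$$

*(iii) The infimum $\mathrm K(c_Z)$ is attained.*

*Proof.* (i) By (A1), it suffices to show that every bounded Borel pair with $\varphi\oplus\psi\le c_Z+g$ is grid-admissible for $c+g$. Fix a grid and $\delta>0$. Choose $\delta'\le\delta$ so that, within distance $\delta'$ of each node, neither $\underline c$ nor $g$ falls more than $\delta/2$ below its value at that node.

Take a $\delta'$-shift into $\{c>t\}$ of the subgrid lying in $P\times Q$, and leave the other $x_i,y_j$ in place. For every $i,j$ we get
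$$(c+g)(x'_i,y'_j)\ge(c_Z+g)(x_i,y_j)-\delta,$$
as required.

(ii) Choose a continuous $u_0\le\underline c$ with $\int(\underline c-u_0)\,d\pi\le\varepsilon$. Choose continuous $\alpha,\beta$ with values in $[0,1]$ such that
$$e=|\alpha-\mathbf 1_P|\oplus|\beta-\mathbf 1_Q|$$
has integral at most $\varepsilon$. This integral is the same for all plans. The function $u=\max\{u_0,\ t\,\alpha(x)\beta(y)\}$ satisfies
$$-e\le c_Z-u\le\underline c-u_0+e,$$
which gives both bounds.

(iii) Let $\sigma_k\rightharpoonup\pi$ in $\mathcal A(\mu,\nu)$. By (ii),
$$\liminf\int c_Z\,d\sigma_k\ge\int u\,d\pi-\varepsilon\ge\int c_Z\,d\pi-3\varepsilon .$$
So the functional is lower semicontinuous on the compact set $\mathcal A(\mu,\nu)$. ∎

Assume now that the problem is convergent and satisfies (KU). A minimizer $\sigma$ for $c_Z$ satisfies
$$\int\underline c\,d\sigma\le\int c_Z\,d\sigma\le\mathrm K^+(c)=\mathrm K(\underline c).$$
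Hence $\sigma=\pi_*$ and equality holds throughout, so $\pi_*[Z]=0$. Since $J(c)$ is a countable union of jump sets, $\pi_*[J(c)]=0$. ∎

### 3.3. Proof of Corollary B

*1 implies 2 and 3.* Integrate the inequality of Lemma 3.2 against a plan in $\mathcal A(\mu',\nu')$ that is optimal for $\underline c+g$, and apply Theorem A.

*Each of 2 and 3 implies 1.* If 1 fails, (A2) gives a jump set $Z$ as above and a plan $\pi\in\mathcal A(\mu,\nu)$ with $\pi[Z]>0$.

Let $\mu',\nu'$ be the marginals of $\pi$ conditioned on $Z$. For these marginals $\mathrm K(\underline c)<t$, while the grid-admissible pair $(t\mathbf 1_P,\ t\mathbf 1_Q-t)$ has value $t$. So 2 fails.

Next put $\gamma=\int(c_Z-\underline c)\,d\pi>0$, and take $u$ from Lemma 3.3 with $3\varepsilon<\gamma$. Then
$$\mathrm K(\underline c-u)\le2\varepsilon-\gamma<-\varepsilon\le\mathrm K^+(c-u),$$
so 3 fails.

*3 implies 4.* This is part of Theorem A.

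*4 implies 3 when $\mathrm K(\overline c-\underline c)=0$.* Fix $g$, and choose $h_k$-approximations $\mu_k,\nu_k$ with $h_k\to0$ and $\mathrm K(c+g;\mu_k,\nu_k)\to\mathrm K^+(c+g)$. Let $u\le\underline c$ be continuous and set $g_s=(1-s)g-su$. The functions
$$\Lambda_k(s)=\mathrm K(c+g_s;\mu_k,\nu_k),\qquad\Lambda(s)=\mathrm K(\underline c+g_s)$$
are concave and uniformly Lipschitz on $[0,1]$.

For almost every $s$ they are all differentiable, and each derivative equals the integral of $-(g+u)$ against any corresponding optimal plan. At such $s$, statement 4 and weak compactness give $\Lambda_k'(s)\to\Lambda'(s)$. By dominated convergence,
$$\mathrm K^+(c+g)-\mathrm K(\underline c+g)=\lim_k\big(\Lambda_k(0)-\Lambda(0)\big)=\lim_k\big(\Lambda_k(1)-\Lambda(1)\big).$$
Since $\Lambda(1)\ge0$, the right side is at most $\mathrm K^+(c-u)\le\int(\overline c-u)\,d\pi$ for every plan $\pi$. Let $u$ increase to $\underline c$ and take the infimum over $\pi$. The left side is then at most $\mathrm K(\overline c-\underline c)=0$. ∎

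The last implication does need a hypothesis. For $c(x,y)=a(x)$, statement 4 holds whether or not $a$ is Riemann integrable.

## 4. Translation Invariant and Semialgebraic Costs

In this section $X\subset\mathbb R^m$ and $Y\subset\mathbb R^n$ are cubes, $\mu,\nu$ are absolutely continuous, and $|A|$ denotes Lebesgue measure.

### 4.1. Rectangles in Level Sets

**Lemma 4.1.** *Let $U\subset X\times Y$ be semialgebraic, and let $P\times Q$ be a compact rectangle disjoint from $U$. Then $(P\times Q)\cap\overline U$ is marginally null.*

*Proof.* We use the facts in (A4). Split $\overline U$ into finitely many sets $\zeta((0,1)^k)$, where $\zeta=(\xi,\eta)$ is semialgebraic and $C^1$, and its components $\xi$ and $\eta$, with values in $X$ and $Y$, have constant rank. If either is not a submersion, its image is null and the piece is marginally null.

Suppose both are submersions. It suffices to exclude a parameter $u_0$ for which $\xi(u_0)$ and $\eta(u_0)$ are density points of $P$ and $Q$. Such a $u_0$ is a density point of both $\xi^{-1}(P)$ and $\eta^{-1}(Q)$. Hence
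$$G=\{u\in\Omega:\zeta(u)\in P\times Q\}$$
has positive measure for every small closed cube $\Omega$ centered at $u_0$. Choose $\Omega$ and a linear map $\ell:\mathbb R^k\to\mathbb R^{k-m}$ so that $|\det D(\xi,\ell)|\ge2\kappa>0$ on $\Omega$. Arrange the analogous condition for $\eta$.

By semialgebraic choice there is a semialgebraic family of maps
$$\zeta_\tau=(\xi_\tau,\eta_\tau):\Omega\to U,\qquad|\zeta_\tau-\zeta|<\tau,\qquad0<\tau<1 .$$
Each $\zeta_\tau$ is $C^1$ off a closed null set. On lines parallel to the axes, each coordinate of $\zeta_\tau-\zeta$ is piecewise monotone with a uniformly bounded number of pieces. Therefore
$$\int_\Omega|D\zeta_\tau-D\zeta|\le C\tau .$$
So there is a set $\Omega_\tau$ of $C^1$ points, with $|\Omega\setminus\Omega_\tau|\to0$, on which $|\det D(\xi_\tau,\ell)|\ge\kappa$. These points are isolated in their fibers, so $(\xi_\tau,\ell)$ has uniformly bounded multiplicity on $\Omega_\tau$.

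If $u\in G$ and $\xi_\tau(u)\notin P$, then $\xi_\tau(u)$ lies in $N_\tau=\{0<\operatorname{dist}(\cdot,P)<\tau\}$. The area formula gives
$$\kappa\,\big|\{u\in G\cap\Omega_\tau:\xi_\tau(u)\notin P\}\big|\le C|N_\tau|\longrightarrow0 .$$
The same argument applies to $\eta_\tau$ and $Q$. Since $|G|>0$, for small $\tau$ some $u\in G$ has $\zeta_\tau(u)\in P\times Q$. This contradicts $\zeta_\tau(u)\in U$. ∎

**Lemma 4.2.** *Let $w$ be bounded and upper semicontinuous. Assume that $w$ depends only on $x-y$ in the interior of $X\times Y$, or that it is a uniform limit of upper semicontinuous semialgebraic functions. If $w\ge t$ on a Borel rectangle, then $\underline w\ge t$ on that rectangle outside a marginally null set. Moreover, $\mathrm K(w)=\mathrm K(\underline w)$.*

*Proof.* Let the rectangle be $P\times Q$. In the first case we use Steinhaus' argument. Discard the boundaries of $X$ and $Y$, and let $x,y$ be density points of $P,Q$. The continuous function $z\mapsto|P\cap(Q+z)|$ is positive at $x-y$, so $P-Q$ contains a neighborhood of $x-y$. Thus $w\ge t$ near $(x,y)$.

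If $w$ is semialgebraic, apply Lemma 4.1 to $U=\{w<t\}$ and $\overline P\times\overline Q$, noting that $\{\underline w<t\}\subset\overline U$. If $w$ is within $\varepsilon$ of such a function, we get the conclusion with $t-2\varepsilon$ in place of $t$. Let $\varepsilon\to0$ along a sequence.

Finally, let $\varphi\oplus\psi\le w$. Applying the first assertion to the rectangles $\{\varphi>a\}\times\{\psi>b\}$ with $a,b$ rational gives $\varphi\oplus\psi\le\underline w$ outside a marginally null set. Hence $\mathrm K(w)\le\mathrm K(\underline w)$ by (A1). The reverse inequality is clear. ∎

### 4.2. Proof of Theorem C

In both cases the continuity points of $c$ form a dense $G_\delta$ set, on which $c=c^\circ$. The map sending a grid to one of its nodes is continuous and open. By Baire's theorem, every grid therefore has arbitrarily small shifts whose nodes are all continuity points.

Since $c^\circ$ is lower semicontinuous, it follows that every bounded Borel pair with $\varphi\oplus\psi\le c^\circ$ is grid-admissible for $c$. By (A1) and Lemma 4.2 with $w=\overline c$,
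$$\mathrm K(c^\circ)\le\mathrm K^+(c)\le\mathrm K(\overline c)=\mathrm K(c^\circ).$$

The same shifts show that an open rectangle on which $c^\circ>t$ adheres to $\{c>t\}$. Taking basic rectangles and rational $t$, we see that $\{\underline c<c^\circ\}$ is a countable union of jump sets. Conversely, $\overline c\ge t$ on any rectangle adhering to $\{c>t\}$. By Lemma 4.2 its jump set lies in $\{\underline c<c^\circ\}$ up to a marginally null set. This identifies $J(c)$.

In case (b) the set $D(c)$ is Lebesgue null, so the plan $\mu\otimes\nu$ gives $\mathrm K(\overline c-\underline c)=0$. In case (a), apply Lemma 4.2 to $w=\overline c-\underline c$, which has $\underline w=0$.

Lastly, in case (a) the set $J(c)$ agrees with $\{\underline f(x-y)<f^\circ(x-y)\}$ in the interior of $X\times Y$. If $\underline f=f^\circ$, it is marginally null. If $\underline f(z)<f^\circ(z)$, take $X=Y+z$ with uniform marginals, so that the translation plan charges $J(c)$. Corollary B finishes the proof. ∎

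### 4.3. Discussion

**Example 4.3 (an optimal plan carried by the discontinuities).** Let $c=\mathbf 1_{\{|x-y|>r\}}$ with $r>0$. Here $f=f^\circ$, so the problem is convergent. Let $\nu$ be the translate of $\mu$ by a vector $z$ of length $r$. Under a plan of zero cost, $y-x$ has norm at most $r$ and mean $z$, so it equals $z$. Thus (SU) holds and $\pi_*[D(c)]=1$. Nevertheless, values, plans and projection maps all converge.

**Example 4.4 (Riemann integrability is not necessary).** Let $F\subset[0,1]$ be a Cantor set of positive measure, built by removing middle intervals. Let $O$ be the union of the gaps removed at odd steps. Then $\overline O=O\cup F$ has interior $O$, so $f=\mathbf 1_O$ is lower semicontinuous and $f=f^\circ$. On $[0,1]^2$ the cost $f(x-y)$ is discontinuous on a set of positive area. Still, the problem is convergent for all absolutely continuous marginals.

**Example 4.5 (Riemann integrability is not sufficient).** Let $(I_l)$ be all the gaps of $F$, let $\Delta$ be the diagonal of $[0,1]^2$, and put
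$$\Sigma=\Delta\cup\bigcup_l\overline{I_l}\times\overline{I_l},\qquad c=1-\mathbf 1_\Sigma .$$
The set $\Sigma$ is the closure of its interior, and its boundary has zero area. So $c$ is Riemann integrable and $c=\underline c=c^\circ$. For Lebesgue marginals, $\mathrm K(c)=0$.

However, $F\times[0,1]$ adheres to $\{c=1\}$: move each $x_i$ to a point of $F$ that is not an endpoint of a gap, and move the $y_j$ off these points. Proposition 2.3 gives $\mathrm K^+(c)\ge|F|>0$. In particular, Theorem C does not extend to all lower semicontinuous costs.

We close with a class in which jumps do not even slow the convergence. The proof bounds oscillations uniformly over a class of functions, in the spirit of [5].

**Proposition 4.6.** *Let $X=Y=[0,1]^d$, and let $\mu,\nu$ have densities at most $\rho$. Let $c=f(|x-y|)$, where $f:[0,\infty)\to[0,1]$ is nondecreasing and is $L$-Lipschitz on $[0,2r]$ for some $r>0$. Then every $\varepsilon$-optimal $h$-plan satisfies*
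$$|\mathrm I[\pi_h]-\mathrm K(c)|\le C(d,r,L)\,\rho\,h+\varepsilon .$$

*Proof.* For bounded $\psi$, put $\varphi(x)=\inf_{y\in Y}[f(|x-y|)-\psi(y)]$ on $\mathbb R^d$. We claim that
$$\int_X\operatorname{osc}_\varphi(B_h(x))\,dx\le Ch. \tag{1}$$
The balls are open, so the integrand is lower semicontinuous. It is at most $1$, so we may assume $h\le r/60$. It suffices to integrate over a ball $B=B_{r/20}(x_0)$.

Split $Y$ into $Y_0=\{|y-x_0|\le r\}$ and at most $C(d)$ sets $Y_l$ on which the direction of $y-x_0$ is within $\frac14$ of a unit vector $e_l$. Accordingly, $\varphi=\min_l\varphi_l$. The function $\varphi_0$ is $L$-Lipschitz on $2B$.

For $l\ge1$, $y\in Y_l$ and $x\in2B$, the direction of $y-x$ is within $\frac12$ of $e_l$. Hence the distance to $y$ decreases in $2B$ along every vector $3he_l+v$ with $|v|<h$. For $x\in B$ this gives
$$\operatorname{osc}_{\varphi_l}(B_h(x))\le\varphi_l(x-3he_l)-\varphi_l(x+3he_l).$$
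Along a chord parallel to $e_l$, the function $\varphi_l$ is monotone with oscillation at most $1$, so the right side integrates to at most $6h$. Fubini's theorem and summation over $l$ prove (1).

By (1), $\varphi$ is almost everywhere continuous and $|\int\varphi\,d(\mu-\mu_h)|\le C\rho h$. Two $c$-transforms improve any admissible dual pair to a pair of functions of this form. Duality for $(\mu,\nu)$ and for $(\mu_h,\nu_h)$ now gives $|\mathrm K(c;\mu_h,\nu_h)-\mathrm K(c)|\le C\rho h$. ∎

## Appendix: Quoted Results

In (A1) and (A2), $X,Y$ are compact metric spaces and the marginals are arbitrary Borel probabilities.

**(A1)** [10] For bounded Borel $w$, the value $\mathrm K(w)$ is the supremum of $\int\varphi\,d\mu+\int\psi\,d\nu$ over bounded Borel pairs with $\varphi\oplus\psi\le w$ everywhere.

**(A2)** [10, 3] A Borel subset of $X\times Y$ is marginally null if and only if it is null for every plan in $\mathcal A(\mu,\nu)$.

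**(A3)** [6, Chapter 8] Every sequence of real functions on a separable metric space has a $\Gamma$-convergent subsequence, and the limit is lower semicontinuous. We apply this to $-\varphi_k$ and $-\psi_k$.

**(A4)** [7] The following hold for semialgebraic sets and maps.

- A set splits into finitely many $C^1$ cells on which finitely many given maps are $C^1$ and of constant rank.
- A family of nonempty sets has a semialgebraic selection.
- In a family of sets, the number of connected components is uniformly bounded.
- In a family of functions of one variable, the number of intervals of monotonicity is uniformly bounded.

## References

1. W. Arveson, *Operator algebras and invariant subspaces*, Ann. of Math. 100 (1974).
2. S. Bartels and S. Hertzog, *Error bounds for discretized optimal transport and its reliable efficient numerical solution*, arXiv:1710.04888.
3. M. Beiglböck, M. Goldstern, G. Maresch and W. Schachermayer, *Optimal and better transport plans*, J. Funct. Anal. 256 (2009).
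4. M. Beiglböck and A. Pratelli, *Duality for rectified cost functions*, Calc. Var. Partial Differential Equations 45 (2012).
5. P. Billingsley and F. Topsøe, *Uniformity in weak convergence*, Z. Wahrsch. Verw. Gebiete 7 (1967).
6. G. Dal Maso, *An Introduction to Γ-Convergence*, Birkhäuser, 1993.
7. L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996).
8. J. A. Erdos, A. Katavolos and V. S. Shulman, *Rank one subspaces of bimodules over maximal abelian selfadjoint algebras*, J. Funct. Anal. 157 (1998).
9. M. Frungillo, *Discrete approximation of optimal transport on compact spaces*, arXiv:2401.14538.
10. H. G. Kellerer, *Duality theorems for marginal problems*, Z. Wahrsch. Verw. Gebiete 67 (1984).
11. W. Li and R. H. Nochetto, *Quantitative stability and error estimates for optimal transport plans*, IMA J. Numer. Anal. 41 (2021).
12. W. Schachermayer and J. Teichmann, *Characterization of optimal transport plans for the Monge–Kantorovich problem*, Proc. Amer. Math. Soc. 137 (2009).
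13. V. Strassen, *The existence of probability measures with given marginals*, Ann. Math. Statist. 36 (1965).
14. A. M. Vershik, P. B. Zatitskiy and F. V. Petrov, *Virtual continuity of measurable functions and its applications*, Russian Math. Surveys 69 (2014).
15. C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
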